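# Universality of generalized iterated-sums signatures without the character property

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formal diffeomorphism $f(t)=t+\cdots$ attaches to a time series the ordered tensor product of the factors $1+f(\delta x_k)$. This product is a character only for $f(t)=e^t-1$. We determine when its linear functionals are nevertheless universal. For regularly sampled, time-augmented series of bounded length, this happens if and only if no non-constant polynomial in $f$ is a polynomial in $t$. Every polynomial in the data is then exactly a linear functional. If $f$ is unbounded on a finite disc of convergence, a single functional approximates a given continuous function of the path at all regular sampling rates at once, on compact sets satisfying a variation condition. For irregularly sampled series of bounded length without collinear consecutive increments, the criterion is a Müntz condition on the exponents of $f$.

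## 1. Introduction

Signatures are useful as features of sequential data largely because they are *universal*: continuous functions of a time-augmented path can be approximated, uniformly on compact sets, by linear functionals of its signature [LLN13]. The usual proof is algebraic. The signature is a character of the shuffle algebra, so its linear functionals form an algebra and the Stone–Weierstrass theorem applies.

For a time series, the iterated-integrals signature is the ordered product of the exponentials of the increments. F. Király and H. Oberhauser [KO19] replaced the exponential by one of its Taylor polynomials. J. Diehl, K. Ebrahimi-Fard and N. Tapia [DET] pointed out that this destroys the character property, and attributed the resulting loss of universality to this fact. They admitted an arbitrary nonlinearity $1+f$, and recovered a character of a deformed quasi-shuffle algebra by adjoining a new letter, a *bracket*, for each monomial in the increments.

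The other results known to us also keep the exponential or enlarge the data. C. Toth, P. Bonnier and H. Oberhauser [TBO21] first pass each observation through a feature map that is already universal. M. Ceylan, A. Kwossek and D. Prömel [CKP26] extend non-geometric rough paths by time and bracket terms. The discrete-time theorems of [CP26] concern the iterated-integrals signature.

In this paper we ask for which $f$ the product $\prod_k(1+f(\delta x_k))$ is universal with no brackets added. The answer is not governed by the character property. We treat three settings.

First, consider regularly sampled series of bounded length, with time as a coordinate. Then universality holds **if and only if there is no identity $P(f(t))=Q(t)$ with non-constant polynomials $P,Q$** (Theorem 3.1). In that case every polynomial function of the series is a finite linear combination of coordinates. This may be compared with the theorem of Leshno, Lin, Pinkus and Schocken [LLPS93] that a continuous activation function gives universal neural networks exactly when it is not a polynomial. It implies that a Runge–Kutta discretization of linear controlled systems is universal, in this setting, exactly when its stability function is not a polynomial. For the implicit Euler and midpoint rules, and for the classical signature, polynomials of degree $D\ge1$ on series with at most $N$ steps are all reached at level $D+N-1$. No nonlinearity does better (Theorem 3.2).

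Second, we remove the bound on the length. Suppose that $f$ has a finite positive radius of convergence and is unbounded on its disc of convergence, as is every rational non-polynomial $f$. Then one linear functional approximates a given continuous function of the path **at all regular sampling rates simultaneously** (Theorem 3.6). The paths range over a compact set subject to a variation condition. For the midpoint rule, this condition admits Hölder balls of any exponent above $1/3$.

Third, for irregular sampling, or with no time coordinate, we obtain a necessary and sufficient Müntz condition. It applies to series of bounded length without collinear consecutive increments (Theorem 3.9). Among D-finite nonlinearities, only the exponential is universal on every compact set on which its signature is injective (Theorem 3.10).

In place of a product of words we use tensors that force the summation index to increase at prescribed positions. They make the signature triangular with respect to the number of straight pieces of the series. Their vanishing on series with few pieces is a linear relation on the piecewise symmetric tensors of F. Lotter and R. Preiß [LP26], which span the signatures of piecewise linear paths. Linear independence of the coordinates of the classical time-augmented signature is studied in [BJA26].

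Section 2 contains the algebraic tools. Section 3 proves the universality theorems, and Section 4 compares them.

## 2. Generalized signatures without brackets

Fix $d\ge1$. Let $V=\mathbb R^{1+d}$ have as its basis the *time letter* $\mathtt 0$ and the *space letters* $\mathtt 1,\dots,\mathtt d$. Let $T$ be the span of all words, with the concatenation product. Formal word series are paired with $T$ by declaring the words orthonormal. The *level* of $\ell\in T$ is the greatest length of a word occurring in it. If $u\in T$ is homogeneous of length $|u|$ and $v\in V$, we write $u(v):=\langle v^{|u|},u\rangle$.

Throughout,
$$f(t)=\sum_{n\ge1}c_nt^n\in\mathbb R[[t]],\qquad c_1=1,\qquad F:=1+f,\qquad c_0:=1 .$$
The normalization $c_1=1$ is harmless, since rescaling $t$ multiplies each level by a non-zero constant.

**Definition 2.1.** For a finite sequence $v=(v_1,\dots,v_N)$ in $V$, put
$$\mathrm S^f(v):=F(v_1)\cdots F(v_N).$$
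We describe a $d$-dimensional time series with $N\ge1$ steps by its increments $y=(y_1,\dots,y_N)\in\mathfrak X_N:=(\mathbb R^d)^N$. Its time-augmented signature with step $h>0$ is
$$\mathrm S^f_h(y):=\mathrm S^f\big((h,y_1),\dots,(h,y_N)\big).$$

This is the generalized iterated-sums signature of [DET, Section 3.1], restricted to words in which each bracket holds a single letter. By a *linear functional* we always mean the pairing with an element of $T$, so that only finitely many coordinates are involved. Changing $h$ multiplies each coordinate by a non-zero constant.

We give $\mathfrak X:=\bigsqcup_{N\ge1}\mathfrak X_N$ the disjoint union topology. Each compact subset then lies in some $\mathfrak X_{\le N}:=\mathfrak X_1\sqcup\dots\sqcup\mathfrak X_N$. A *polynomial function* on $\mathfrak X_{\le N}$ is an arbitrary choice of one polynomial on each component.

### 2.1. The character property

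For variables $s_a,\dots,s_b$, set
$$F[s_a,\dots,s_b]:=\sum_{m_a,\dots,m_b\ge0}c_{\,b-a+m_a+\dots+m_b}\,s_a^{m_a}\cdots s_b^{m_b}.$$
Thus $F[s_a]=F(s_a)$. If $F$ converges for $|t|<R$, this series is holomorphic where all $|s_j|<R$.

Given $N$ and $k\in\mathbb Z^D$, put $k_0=0$ and $k_{D+1}=N+1$. We call $g_j:=k_{j+1}-k_j$, for $0\le j\le D$, the *gaps* of $k$. If $1\le k_1\le\dots\le k_D\le N$, let $H_k(s)$ be the product of the series $F[s_a,\dots,s_b]$ over the maximal blocks $k_{a+1}=\dots=k_b$ of equal entries of $k$. Otherwise let $H_k=0$. Note that $H_k$ depends only on which gaps are negative, zero or positive.

**Lemma 2.2.** *Let $w=\mathtt 0^{n_0}\mathtt i_1\mathtt 0^{n_1}\cdots\mathtt i_D\mathtt 0^{n_D}$, where the $\mathtt i_j$ are space letters. For $y\in\mathfrak X_N$,*
$$\langle \mathrm S^f_h(y),w\rangle=\sum_{k}\kappa(k)\,y_{k_1}^{(i_1)}\cdots y_{k_D}^{(i_D)},$$
*where $\kappa(k)$ is the coefficient of $t_0^{n_0}\cdots t_D^{n_D}$ in*
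$$H_k(ht_0,\dots,ht_D)\prod_{j=0}^DF(ht_j)^{\max(g_j-1,0)}.\tag{1}$$

*Proof.* Expand the product, and let $k_j$ be the step that supplies the letter $\mathtt i_j$. Mark by $t_j$ the time letters of the $j$-th group. A step supplying $\mathtt i_{a+1},\dots,\mathtt i_b$ can supply time letters to the groups $a,\dots,b$, and contributes $F[ht_a,\dots,ht_b]$. Each step strictly between $k_j$ and $k_{j+1}$ contributes $F(ht_j)$. ∎

The next statement complements the observation in [DET, Section 3.1.1]. It shows that, even with a regular clock, no product of words makes a non-exponential signature a character.

**Proposition 2.3.** *Suppose that for each $D\ge1$ there is $\ell\in T$ with $\langle \mathrm S^f_1(y),\mathtt 1\rangle^D=\langle \mathrm S^f_1(y),\ell\rangle$ for all $y\in\mathfrak X$. Then $f(t)=e^t-1$.*

*Proof.* By restriction we may take $d=1$. By homogeneity we may assume that each word of $\ell$ contains $\mathtt 1$ exactly $D$ times. For $k_1<\dots<k_D$, the coefficient of $y_{k_1}\cdots y_{k_D}$ on the left is $D!$.

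By (1), the corresponding coefficient for the word $w$ is a polynomial in the gaps, whose part of top degree is $\prod_jg_j^{n_j}/n_j!$. These polynomials are linearly independent. As $N$ and $k$ vary, the gaps range over all tuples of positive integers. Hence $\ell=D!\,\mathtt 1^D$, and evaluation on $\mathfrak X_1$ gives $c_D=1/D!$. ∎

### 2.2. Corner tensors

Let $u_1,\dots,u_r\in T$ be homogeneous. Let $\omega_1,\dots,\omega_{r-1}$ be antisymmetric tensors of length two, that is, combinations of elements $\mathtt{ij}-\mathtt{ji}$. We call
$$\ell=u_1\,\omega_1\,u_2\cdots\omega_{r-1}\,u_r\tag{2}$$
a *corner tensor*. Let $e_i\in\{0,1,2\}$ be the number of factors $\omega$ adjacent to $u_i$, and put $n_i:=|u_i|+e_i$.

**Lemma 2.4.** *Let $G_1,\dots,G_s\in\mathbb R[[t]]$ and $v_1,\dots,v_s\in V$. Then $\langle G_1(v_1)\cdots G_s(v_s),\ell\rangle$ vanishes if $1\le s<r$. If $s=r$, it equals*
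$$\prod_{i=1}^r\big([t^{n_i}]G_i\big)\,u_i(v_i)\ \prod_{i=1}^{r-1}\langle v_iv_{i+1},\omega_i\rangle .$$

*Proof.* A term $v_1^{m_1}\cdots v_s^{m_s}$ labels the positions of $\ell$ by a weakly increasing sequence in $\{1,\dots,s\}$. Since $\langle vv,\omega_i\rangle=0$, the term contributes only if the label increases strictly between the two positions of every $\omega_i$. This is impossible for $s<r$. For $s=r$ it forces $m_i=n_i$ for all $i$. ∎

We specialize the lemma to a regular clock. Put $c_n^{(k)}:=[t^n]F^k$. For a composition $\mathbf k=(k_1,\dots,k_r)$ and $z\in(\mathbb R^d)^r$, let $z^{\mathbf k}\in\mathfrak X$ consist of $k_1$ copies of $z_1$, followed by $k_2$ copies of $z_2$, and so on. Its signature is $\prod_iF^{k_i}\big((h,z_i)\big)$.

In (2), let the $u_i$ be words and let $\omega_i=\mathtt 0\mathtt j_i-\mathtt j_i\mathtt 0$ for space letters $\mathtt j_i$. Every word of $\ell$ then has the same number $D$ of space letters and the same length $n=\sum_i n_i$. Lemma 2.4 gives
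$$\langle \mathrm S^f_h(z^{\mathbf k}),\ell\rangle=h^{\,n-D}\,c^{(k_1)}_{n_1}\cdots c^{(k_r)}_{n_r}\,Q(z),\tag{3}$$
where
$$Q(z)=\prod_{i=1}^ru_i\big((1,z_i)\big)\prod_{i=1}^{r-1}\big(z_{i+1}^{(j_i)}-z_i^{(j_i)}\big).\tag{4}$$
On series $z^{\mathbf k}$ with fewer than $r$ parts, the functional vanishes. The first product in (4) is an arbitrary monomial in $z$. Inserting time letters into $u_i$ increases $n_i$ without changing $Q$.

### 2.3. Powers of a formal diffeomorphism

**Definition 2.5.** We call $f$ *exceptional* if $P(f(t))$ is a polynomial in $t$ for some non-constant real polynomial $P$. Equivalently, $F,F^2,F^3,\dots$ are linearly dependent modulo $\mathbb R[t]$.

Polynomials are exceptional, and so is $\sqrt{1+2t}-1$. Transcendental series are not exceptional. Neither is a rational function that is not a polynomial, since $P(f)$ has a pole wherever $f$ does. The *degree* of a rational function is the larger of the degrees of its numerator and denominator in lowest terms.

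**Lemma 2.6.** *Suppose that $f$ is not exceptional, and let $k,n\ge1$. There are $\tau\ge0$ and $\beta_0,\dots,\beta_\tau\in\mathbb R$ such that*
$$\sum_{s=0}^\tau\beta_s\,c^{(j)}_{n+s}=\begin{cases}0,&1\le j<k,\\ 1,&j=k.\end{cases}$$
*If $f$ is rational of degree $q$, one can take $\tau=qk-1$. For $f=e^t-1$ the same holds with $q=1$.*

*Proof.* It suffices that the $k$ vectors $(c^{(j)}_{n+s})_{0\le s\le\tau}$, for $1\le j\le k$, be linearly independent. The infinite sequences are independent by Definition 2.5, so their truncations are independent for large $\tau$. For the exponential, $c^{(j)}_{n+s}=j^{n+s}/(n+s)!$, and Vandermonde's determinant shows that $\tau=k-1$ suffices.

Let $f$ be rational of degree $q$, and let $G$ be a linear combination of $F,\dots,F^k$. Then $BG=C$ for polynomials $B,C$ of degree at most $qk$ with $B(0)\ne0$. So each coefficient of $G$ of index greater than $qk$ is a linear combination of the $qk$ preceding ones. If the coefficients of index $n,\dots,n+qk-1$ vanish, then all later ones vanish too. Thus $G$ is a polynomial, and the combination is trivial. ∎

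## 3. Universality

### 3.1. Regular sampling and bounded length

**Theorem 3.1.** *For every $d\ge1$, the following are equivalent.*

1. *$f$ is not exceptional.*
2. *For every $N$, each polynomial function on $\mathfrak X_{\le N}$ is a linear functional of $\mathrm S^f_1$.*
3. *For every compact $K\subset\mathfrak X$, the linear functionals of $\mathrm S^f_1$ are dense in $C(K)$.*
4. *The map $\mu\mapsto\int \mathrm S^f_1\,d\mu$ is injective on compactly supported probability measures on $\mathfrak X$.*
5. *For every $N$, the word series $\mathrm S^f_1(y)$, $y\in\mathfrak X_N$, are linearly independent.*

*Proof.* **(1) ⇒ (2).** It suffices to represent a function $g$ that is homogeneous of the same degree $D$ on all components of $\mathfrak X_{\le N}$. For a composition $\mathbf k$ with $r$ parts and sum $|\mathbf k|\le N$, let $E_{\mathbf k}:=\{z^{\mathbf k}:z\in(\mathbb R^d)^r\}$. These finitely many sets cover $\mathfrak X_{\le N}$. Order them first by $r$ and then by $|\mathbf k|$, breaking ties arbitrarily.

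Suppose that $g$ vanishes on all sets preceding $E_{\mathbf k}$. We construct a functional that also vanishes on these sets, agrees with $g$ on $E_{\mathbf k}$, and involves only words with exactly $D$ space letters. Such a functional is homogeneous of degree $D$. Subtracting it from $g$ and passing to the next set therefore proves (2).

The polynomial $z\mapsto g(z^{\mathbf k})$ vanishes when $z_i=z_{i+1}$, because $z^{\mathbf k}$ then belongs to a set with $r-1$ parts. Write this polynomial in the variables $z_1,\ z_2-z_1,\dots,z_r-z_{r-1}$. Every monomial must contain a coordinate of each of the $r-1$ differences. Hence $g(z^{\mathbf k})$ is a linear combination of polynomials $Q$ of the form (4) and of degree $D$. It suffices to treat one such $Q$.

Choose the words $u_i$ defining $Q$ without time letters. The only exception is the case $r=1$, $D=0$, where we take $u_1=\mathtt 0$. Then all $n_i\ge1$. Let $(\beta_{i,s})_s$ be given by Lemma 2.6 for the pair $(k_i,n_i)$. Let $\ell$ be obtained from (2) on replacing each $u_i$ by $\sum_s\beta_{i,s}\,u_i\mathtt 0^s$.

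The functional $\ell$ vanishes on the sets with fewer than $r$ parts. If $\mathbf k'$ has $r$ parts, then (3) gives
$$\langle \mathrm S^f_1(z^{\mathbf k'}),\ell\rangle=Q(z)\prod_{i=1}^r\Big(\sum_s\beta_{i,s}\,c^{(k'_i)}_{n_i+s}\Big).$$
This equals $Q(z)$ for $\mathbf k'=\mathbf k$. If $\mathbf k'\ne\mathbf k$ and $|\mathbf k'|\le|\mathbf k|$, then $k_i'<k_i$ for some $i$, and the product is zero. This completes the construction.

**(2) ⇒ (3) ⇒ (4).** Apply the Weierstrass theorem, and then take for $K$ the union of the supports of two given measures.

**(4) ⇒ (5).** The coefficients of a linear relation sum to zero, as the empty word shows. The positive and negative parts of a non-trivial relation can thus be normalized to two distinct probability measures with the same expected signature.

**(5) ⇒ (1).** Suppose that $P(F)$ is a polynomial of degree $s-1$, where $m:=\deg P\ge1$. Consider the free algebra on the $b:=s+1$ symbols $Z_0,\dots,Z_s$, and the algebra morphism $Z_j\mapsto F(\mathtt 0+j\mathtt 1)$. It sends the $b^N$ monomials of length $N$ to the signatures of $b^N$ distinct elements of $\mathfrak X_N$. The non-zero element
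$$\sum_{j=0}^s(-1)^j\binom sjP(Z_j)$$
lies in the kernel, since its image is the $s$-th finite difference of a polynomial in $j$ of degree less than $s$.

Order monomials by length and then lexicographically. The leading monomial of this relation is $Z_s^m$. Modulo the kernel, each monomial of length $N$ is therefore a combination of monomials of length at most $N$ that do not contain the factor $Z_s^m$. Cutting these into blocks of length $m$ shows that there are at most
$$(N+1)\,b^m\,(b^m-1)^{N/m}$$
of them. This is less than $b^N$ for large $N$, so (5) fails. ∎

By (5), an exceptional $f$ already fails to be universal on a finite set of series of one common length. In the opposite direction, the proof gives explicit levels.

**Theorem 3.2.** *Let $D,N\ge1$.*

1. *Let $f$ be rational of degree $q$ and not a polynomial, or let $f=e^t-1$ and $q=1$. Every polynomial function of degree at most $D$ on $\mathfrak X_{\le N}$ is a linear functional of $\mathrm S^f_1$ of level at most $D+qN-1$.*
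2. *There is no $f$ for which a level smaller than $D+N-1$ suffices for all these functions.*
3. *In the situation of (1), let $q=d=1$. The words with $D$ letters $\mathtt 1$ and at most $N-1$ letters $\mathtt 0$ give a basis of the homogeneous polynomial functions of degree $D$ on $\mathfrak X_{\le N}$.*

*Proof.* For a homogeneous function of positive degree, the words constructed above contain at most
$$(r-1)+\sum_i(qk_i-1)\le qN-1$$
time letters. In degree zero they have length at most $qN$. This proves (1).

For (2), restrict to $d=1$. The homogeneous functions of degree $D$ form a space of dimension
$$\sum_{M=1}^N\binom{D+M-1}{D}=\binom{D+N}{D+1}.$$
They must be spanned by the coordinates with exactly $D$ letters $\mathtt 1$. Up to level $n$ there are $\binom{n+1}{D+1}$ of these, so $n\ge D+N-1$. For $n=D+N-1$ the two numbers agree, and the spanning family from (1) is a basis. ∎

**Example 3.3.** Take $F=1/(1-t)$ and $d=1$. On $\mathfrak X_2$ the coordinate $\mathtt{11}$ equals $y_1^2+y_1y_2+y_2^2$. The functionals
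$$\mathtt{110}-\mathtt{11},\qquad \mathtt{101}-\mathtt{11},\qquad \mathtt{011}-\mathtt{11}$$
vanish on $\mathfrak X_1$, and on $\mathfrak X_2$ they equal $y_1^2$, $y_1y_2$ and $y_2^2$. The bracket coordinate $\sum_ky_k^2$ is thus given on $\mathfrak X_{\le2}$ by $2\cdot\mathtt{11}-\mathtt{101}$.

**Remark 3.4.** All coordinates of the iterated-sums signature of [DET20] are polynomials in the increments. For non-exceptional $f$ and bounded length, one time letter therefore replaces the whole infinite alphabet of brackets. The linear functionals form an algebra on each $\mathfrak X_{\le N}$. By Proposition 2.3, they do so on $\mathfrak X$ only for the exponential.

#### 3.1.1. Relation to Király–Oberhauser signatures and Runge–Kutta methods

The signatures of [KO19] correspond to $f=t+\dots+t^p/p!$. For any polynomial $f$ of degree $p$, the top level of $\mathrm S^f(v)$ is $c_p^N\,v_1^p\cdots v_N^p$. The linear functionals on $\mathfrak X_N$ are therefore exactly the polynomials of degree at most $p$ in each increment. So these signatures are not universal, as stated in [DET]. Theorem 3.1 shows that the cause is the truncation: every non-polynomial Padé approximant of the exponential is universal, although it has no character property either.

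More generally, let $F$ be the stability function of a consistent Runge–Kutta method. It is a rational function with $F(t)=1+t+O(t^2)$, and one unit step for $\dot z=zA$ is $z\mapsto zF(A)$ [HW96, Section IV.3]. Applied to a linear controlled system with matrices $A_0,\dots,A_d$, the method gives
$$z_k=z_{k-1}\,F\Big(hA_0+\sum_{i=1}^dy_k^{(i)}A_i\Big).\tag{5}$$
The expressive power of such systems in continuous time is studied in [MOWSL24].

**Corollary 3.5.** *Fix $h$ and $N$. Consider the functions on $\mathfrak X_{\le N}$ given by a linear form in the final state of (5), where the state dimension, the matrices and $z_0$ are arbitrary. If $F$ is not a polynomial, they include all polynomial functions. If $F$ is a polynomial, as it is for every explicit method, they lie in a finite-dimensional space.*

*Proof.* Take for $A_i$ the right multiplication by $\mathtt i$ on a truncation of $T$, and for $z_0$ the empty word. The arguments of $F$ are then nilpotent, and the final state is the truncated signature. Now apply Theorem 3.1. For polynomial $F$, all outputs have degree at most $N\deg F$. ∎

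### 3.2. All sampling rates at once

The functionals in Theorem 3.1 depend on the bound $N$. We now obtain a single functional that serves for all lengths.

Let $C_0$ be the space of continuous paths $X:[0,1]\to\mathbb R^d$ with $X_0=0$, with the supremum norm. Let $X^N$ be the piecewise linear interpolation of $X$ at the times $k/N$. We write
$$\mathrm S^f(X;N):=\mathrm S^f_{1/N}(y),\qquad y_k=X_{k/N}-X_{(k-1)/N}.$$
Fix an integer $m\ge2$ with $F(t)=e^t+O(t^m)$; the choice $m=2$ is always possible. We consider compact sets $K\subset C_0$ such that
$$\lim_{N\to\infty}\ \sup_{X\in K}\ \sum_{k=1}^N\big|X_{k/N}-X_{(k-1)/N}\big|^m=0.\tag{6}$$
This holds for compact sets of paths of uniformly bounded length, and for closed Hölder balls of exponent greater than $1/m$. The midpoint rule $F=(1+t/2)/(1-t/2)$ allows $m=3$, so that $K$ can have Wiener measure arbitrarily close to one.

**Theorem 3.6.** *Suppose that $f$ has radius of convergence $R\in(0,\infty)$ and is unbounded on the complex disc $|t|<R$. Let $K\subset C_0$ be compact and satisfy (6). For every continuous $\Phi:C_0\to\mathbb R$ and every $\varepsilon>0$, there is $\ell\in T$ such that*
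$$\sup_{N\ge1}\ \sup_{X\in K}\ \big|\Phi(X^N)-\langle \mathrm S^f(X;N),\ell\rangle\big|<\varepsilon .$$
*For exceptional $f$, this approximation property fails for some finite $K$ satisfying (6). In particular, a rational $f$ has the property for all such $K$ if and only if it is not a polynomial.*

The proof rests on two lemmas. The first deals with fine grids. Let $L_{i,n}(X):=\int_0^1\frac{s^n}{n!}\,dX^{(i)}_s$, defined through integration by parts. These linear forms are continuous on $C_0$ and separate its points.

**Lemma 3.7.** *Let $K\subset C_0$ be compact and satisfy (6), and let $\Psi$ be a polynomial in finitely many $L_{i,n}$. There is $\ell_\Psi\in T$ such that $\langle \mathrm S^f(X;N),\ell_\Psi\rangle-\Psi(X^N)\to0$ uniformly on $K$ as $N\to\infty$.*

*Proof.* Introduce a variable $s$ of weight one, and a variable $\xi_{i,n}$ of weight $n+1$ for each $L_{i,n}$ occurring in $\Psi$. Write $\Psi=\psi(L)$ for a polynomial $\psi(\xi)$. Let $W$ be the finite-dimensional space of polynomials in $(s,\xi)$ of weighted degree at most that of $\psi$. The vector fields
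$$A_0=\partial_s,\qquad A_i=\sum_n\frac{s^n}{n!}\,\partial_{\xi_{i,n}}$$
lower the weight by one. They therefore define a representation $A$ of $T$ on $W$ that kills all sufficiently long words. Put $\ell_\Psi:=\sum_w(A(w)\psi)(0)\,w$. With $v_k=(1/N,y_k)$ we obtain
$$\langle \mathrm S^f(X;N),\ell_\Psi\rangle=\big(F(A(v_1))\cdots F(A(v_N))\,\psi\big)(0).$$

The operator $U_k:=e^{A(v_1)}\cdots e^{A(v_k)}$ is composition with the map
$$(s,\xi_{i,n})\longmapsto\Big(s+\frac kN,\ \ \xi_{i,n}+\int_0^{k/N}\frac{(s+u)^n}{n!}\,d(X^N)^{(i)}_u\Big).$$
In particular $(U_N\psi)(0)=\Psi(X^N)$. Integration by parts shows that $U_k$ and $U_k^{-1}$ are bounded on $W$, uniformly in $k\le N$ and $X\in K$.

The $v_k$ are uniformly bounded, so $F(A(v_k))=e^{A(v_k)}(1+E_k)$ with $\|E_k\|\le C|v_k|^m$. Hence
$$F(A(v_1))\cdots F(A(v_N))=(1+U_1E_1U_1^{-1})\cdots(1+U_NE_NU_N^{-1})\,U_N .$$
By (6), $\sum_k|v_k|^m\to0$ uniformly on $K$, and the claim follows. ∎

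The second lemma will let us separate each grid from all finer ones. Call a word $\mathtt 0^{n_0}\mathtt i_1\mathtt 0^{n_1}\cdots\mathtt i_D\mathtt 0^{n_D}$, with $D\ge0$ space letters, *spaced* if all $n_j\ge2$.

**Lemma 3.8.** *Suppose that $F$ converges for $|t|<R$. Let $D\ge0$, $M\ge1$ and $0<\rho<MR$. There is a constant $C$ such that*
$$|\langle \mathrm S^f(X;N),w\rangle|\le C\rho^{-|w|}\,\|X\|_\infty^D$$
*for all $N\ge M$, all $X\in C_0$, and all spaced words $w$ with $D$ space letters.*

*Proof.* Use Lemma 2.2 with $h=1/N$, and sum by parts in each index $k_j$. Writing $\nabla_j$ for the forward difference in $k_j$, we get
$$|\langle \mathrm S^f(X;N),w\rangle|\le(N+1)^D\,\|X\|_\infty^D\max_{k\in\{0,\dots,N\}^D}|\nabla_1\cdots\nabla_D\kappa(k)| .$$
It suffices to bound each mixed difference by $C\rho^{-|w|}N^{-D}$.

Fix $k$. Call its gap $g_j$ *long* if $g_j\ge2$, and *short* otherwise. At the points $k+\epsilon$ with $\epsilon\in\{0,1\}^D$, long gaps remain positive and short gaps remain at most $2$. Call an index $j\in\{1,\dots,D\}$ *free* if both $g_{j-1}$ and $g_j$ are long. If there are $a$ free indices and $b$ short gaps, then $a+2b\ge D$.

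Write $F_j=F(t_j/N)$ and $\epsilon_0=\epsilon_{D+1}=0$. At $k+\epsilon$, the long gaps contribute to (1) the factor
$$\prod_{j\ \mathrm{long}}F_j^{\,g_j-2}\,F_j^{\,\epsilon_{j+1}}\,F_j^{\,1-\epsilon_j}.$$
The remaining factor of (1) does not depend on the $\epsilon_j$ with $j$ free. It belongs to a fixed finite family of functions of $t/N$, holomorphic on the polydisc of radius $R$. For a free index $j$, the operator $\nabla_j$ therefore just replaces $F_{j-1}^{\epsilon_j}F_j^{1-\epsilon_j}$ by $F_{j-1}-F_j$. We expand the other differences into at most $2^D$ terms.

Now apply Cauchy's estimate on the torus with $|t_j|=\rho$ for long gaps and $|t_j|=\rho N/M$ for short gaps. On it, all $|t_j/N|\le\rho/M<R$. For long gaps we have $F_j=1+O(1/N)$ and $g_j\le N+1$. Thus all the powers are bounded, and each free index supplies a factor $O(1/N)$. Since all $n_j\ge2$,
$$|\nabla_1\cdots\nabla_D\kappa(k)|\le CN^{-a}\rho^{-\sum_j n_j}\prod_{j\ \mathrm{short}}\Big(\frac MN\Big)^{n_j}\le C'\rho^{-|w|}N^{-a-2b}\le C'\rho^{-|w|}N^{-D}.$$
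The constants depend only on $f$, $D$, $M$ and $\rho$. ∎

*Proof of Theorem 3.6.* **Step 1: a compact space.** Let $\mathcal W$ be the set of spaced words. Let $\Omega$ be the closure in $[0,1]\times C_0\times\mathbb R^{\mathcal W}$ of the set of points
$$\Big(\tfrac1N,\ X^N,\ \big(\langle \mathrm S^f(X;N),w\rangle\big)_{w\in\mathcal W}\Big),\qquad X\in K,\ N\ge1 .$$
The paths $X^N$ form a relatively compact set, because $X^N\to X$ uniformly on $K$. Each coordinate $w$ is bounded, by Lemma 3.8 with $M=1$. Hence $\Omega$ is compact.

Let $\Omega_N$ be the fibre over $1/N$, which we identify with a compact subset of $\mathfrak X_N$. Let $\Omega_\infty$ be the fibre over $0$. Each spaced word defines a continuous function on $\Omega$. By Lemma 3.7, so does each $\ell_\Psi$, if we extend it to $\Omega_\infty$ by $\Psi$.

Let $\mu$ be a finite signed Borel measure on $\Omega$ that annihilates all these functions. By the Hahn–Banach and Riesz theorems, it suffices to show that $\mu$ annihilates $\Phi$, viewed as a function of the path coordinate. Denote by $\mu_N$ the restriction of $\mu$ to $\Omega_N$.

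**Step 2: $\mu_N=0$ for all finite $N$.** Suppose not, and let $M$ be the least integer with $\mu_M\ne0$. Every element of $\mathfrak X_M$ can be written uniquely as $z^{\mathbf k}$ with $z_i\ne z_{i+1}$ for all $i$. Split $\mu_M$ accordingly into measures $\mu_{\mathbf k}$ in the variable $z$. Let $r$ be the largest number of parts of a composition $\mathbf k$ with $\mu_{\mathbf k}\ne0$.

Fix a polynomial $Q$ of the form (4), and realize it by a corner tensor $\ell$ in which the $u_i$ are spaced words. All $2^{r-1}$ words of $\ell$ are then spaced. By appending time letters to the $u_i$, we can give $n_1,\dots,n_r$ any sufficiently large values, independently of each other, while $Q$ and $D$ stay fixed.

Put $\rho=(M+\frac12)R$ and $n=\sum_in_i$. By Lemma 3.8 with $M+1$ in place of $M$, the function defined by $\ell$ is $O(\rho^{-n})$, uniformly on all $\Omega_N$ with $N>M$. By closure, the same bound holds on $\Omega_\infty$. Since $\mu$ annihilates $\ell$ and $\mu_N=0$ for $N<M$, the integral of $\ell$ against $\mu_M$ is $O(\rho^{-n})$ as well. Formula (3) with $h=1/M$ turns this into
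$$\Big|\sum_{\mathbf k}c^{(k_1)}_{n_1}\cdots c^{(k_r)}_{n_r}\int Q\,d\mu_{\mathbf k}\Big|\le C\sigma^{-(n_1+\dots+n_r)},\qquad\sigma:=\rho/M>R,\tag{7}$$
where $\mathbf k$ runs over the compositions of $M$ with $r$ parts.

A non-trivial linear combination of $F,\dots,F^M$ is unbounded on $|t|<R$, because $F$ is. Its coefficients therefore cannot be $O(\sigma^{-n})$. Apply this to (7) as a function of $n_1$, with $n_2,\dots,n_r$ fixed. For each value of $k_1$ we find
$$\sum_{k_2,\dots,k_r}c^{(k_2)}_{n_2}\cdots c^{(k_r)}_{n_r}\int Q\,d\mu_{\mathbf k}=0 .$$
Repeating the argument in $n_2,\dots,n_r$ gives $\int Q\,d\mu_{\mathbf k}=0$ for every $\mathbf k$ with $r$ parts.

The monomial in $Q$ was arbitrary, and $\mu_{\mathbf k}$ has bounded support. Hence the measure $\prod_i(z_{i+1}^{(j_i)}-z_i^{(j_i)})\,\mu_{\mathbf k}$ vanishes for every choice of $j_1,\dots,j_{r-1}$. But $\mu_{\mathbf k}$ is carried by the set where at least one of these products is non-zero. So $\mu_{\mathbf k}=0$ for all $\mathbf k$ with $r$ parts, a contradiction.

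**Step 3: the limit fibre.** By Step 2, $\mu$ is carried by $\Omega_\infty$, so it annihilates every $\Psi$. These functions form a unital algebra that separates paths. The Stone–Weierstrass theorem, applied on the projection of $\Omega$ to $C_0$, gives $\int\Phi\,d\mu=0$.

**Step 4: the converse.** If $f$ is exceptional, Theorem 3.1 provides a non-trivial linear relation between the signatures of finitely many distinct series of a common length $N$. The relation persists for the step $h=1/N$. The interpolations of these series form a finite set $K$ of Lipschitz paths, which satisfies (6). A continuous $\Phi$ whose values on $K$ violate the relation cannot be approximated. Finally, a rational non-polynomial $f$ has a pole on its circle of convergence, so it satisfies the hypothesis of the theorem. ∎

### 3.3. Irregular sampling and series without a clock

We now allow arbitrary increments $v_k\in V$, and again give $\bigsqcup_{N\ge1}V^N$ the disjoint union topology. Call a sequence *time-stamped* if all $v_k^{(0)}>0$. Without this condition, $\mathtt 0$ is an ordinary letter and we are considering series of dimension at least two with no clock. Call a sequence *non-degenerate* if its entries are non-zero and any two consecutive ones are linearly independent.

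We use Müntz's theorem, with its extension by Clarkson–Erdős and Schwartz [BE95, Chapter 4]. It states that, for a set $\Lambda$ of positive integers and $0\le a<b$, the span of $1$ and the powers $s^n$, $n\in\Lambda$, is dense in $C[a,b]$ if and only if $\sum_{n\in\Lambda}1/n=\infty$.

**Theorem 3.9.** *Let $\Lambda=\{n\ge1:c_n\ne0\}$.*

1. *The linear functionals of $\mathrm S^f$ are dense in $C(K)$ for every compact set $K$ of non-degenerate time-stamped sequences if and only if $\sum_{n\in\Lambda}1/n=\infty$.*
2. *They are dense in $C(K)$ for every compact set $K$ of non-degenerate sequences if and only if this sum diverges both over the even and over the odd elements of $\Lambda$.*

*Proof.* On the one-step sequences $(sv)$ with $v$ fixed and $v^{(0)}>0$, the functionals are the combinations of $1$ and $s^n$, $n\in\Lambda$. Taking $s\in[1,2]$ proves necessity in (1). Taking $s\in[-2,-1]\cup[1,2]$ and separating even and odd parts proves it in (2).

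For sufficiency, let $E\subset V\setminus\{0\}$ be the compact set of all increments occurring in $K$, and fix $e\in\{0,1,2\}$. We claim that the functions $\xi^{n-e}$, for linear forms $\xi$ and $n\in\Lambda$ with $n>e$, span a dense subspace of $C(E)$.

In case (1), let $\xi$ range over the non-empty open set of forms positive on $E$. In case (2), let $\xi$ be arbitrary. Apply Müntz's theorem on an interval $[0,b]$, separately for the two parities in case (2). It shows that the closed span contains $\xi^j$ for all $j\ge1$. By polarization it contains all polynomials without constant term. These are dense because $0\notin E$, and the claim follows.

Let $\mu\ne0$ be a signed measure on $K$ that annihilates all functionals. Let $r$ be the greatest length for which its restriction $\mu_r$ is non-zero. Use Lemma 2.4 with $u_i=\xi_i^{\,n_i-e_i}$ and $n_i\in\Lambda$. It shows that the measure
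$$\prod_{i=1}^{r-1}\langle v_iv_{i+1},\omega_i\rangle\ \mu_r$$
annihilates all products $\prod_i\xi_i(v_i)^{n_i-e_i}$. By the claim these span a dense subspace of $C(E^r)$, so this measure is zero. At each non-degenerate sequence, the displayed weight is non-zero for some choice of the $\omega_i$ among the tensors $\mathtt{ij}-\mathtt{ji}$. Hence $\mu_r=0$, a contradiction. ∎

Collinear increments of varying sizes cannot in general be admitted. Recall that a power series is *D-finite* if it satisfies a non-trivial linear differential equation with polynomial coefficients. All rational and algebraic series are D-finite.

**Theorem 3.10.** *Let $f$ be D-finite. The linear functionals of $\mathrm S^f$ are dense in $C(K)$ for every compact set $K$ of time-stamped sequences on which $\mathrm S^f$ is injective if and only if $f=e^t-1$.*

*Proof.* For the exponential, this follows from the shuffle identity and the Stone–Weierstrass theorem. Otherwise $\log F$ has a non-zero coefficient of some index $j\ge2$. Fix $v$ with $v^{(0)}>0$, and let
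$$K=\{(av,bv):a\in[1,2],\ b\in[3,4]\}.$$
On $K$, the logarithm of the signature determines $a+b$ and $a^j+b^j$. By strict convexity these determine $(a,b)$, so $\mathrm S^f$ is injective on $K$. Its functionals are the combinations of the coefficients of $F(at)F(bt)$.

We show that these coefficients satisfy a common partial differential equation, by the counting argument of Lipshitz [Lip88]. Put $\theta=t\,\frac{d}{dt}$. There are $s\ge1$ and polynomials $p\ne0$ and $p_\alpha$, all of degree at most some $\delta$, such that $p\,\theta^sF=\sum_{\alpha<s}p_\alpha\theta^\alpha F$. By induction, $p^i\theta^iF$ is a combination of the $\theta^\alpha F$, $\alpha<s$, with polynomial coefficients of degree at most $i\delta$. Consequently, the $(k+1)^2$ series
$$p(at)^k\,p(bt)^k\,(\theta^iF)(at)\,(\theta^{i'}F)(bt),\qquad0\le i,i'\le k,$$
lie in a vector space of dimension at most $s^2(2k\delta+1)$ over $\mathbb R(a,b)$. For large $k$ they are linearly dependent.

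Clear denominators and cancel $p(at)^kp(bt)^k$. This gives a non-zero operator
$$\mathcal D=\sum_{i,i'}m_{ii'}(a,b)\,(a\partial_a)^i(b\partial_b)^{i'}$$
with polynomial coefficients that annihilates every coefficient of $F(at)F(bt)$. Choose a smooth $\varphi$, compactly supported in the open rectangle, with $\mathcal D^*\varphi\ne0$. The non-zero measure $\mathcal D^*\varphi\,da\,db$ annihilates all linear functionals. ∎

## 4. Conclusion and outlook

The character property singles out the exponential, but universality holds for a much larger class of nonlinearities. Which class it is depends on how the data are sampled, as the following examples show.

| $f(t)$ | Regular, bounded length | All regular rates, under (6) | Time-stamped, non-degenerate, bounded length |
|---|---|---|---|
| $t+\dots+t^p/p!$ | no | no | no |
| $\sqrt{1+2t}-1$ | no | no | yes |
| $\sum_{n\ge0}t^{2^n}$ | yes | yes | no |
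| $t/(1-t/2)$ | yes | yes | yes |

In the first and third settings, Theorems 3.1 and 3.9 settle the question for every formal diffeomorphism. In the second, Theorem 3.6 is a complete criterion for rational $f$, but in general it gives only a sufficient and a necessary condition. It leaves open, for instance, the transcendental entire nonlinearities other than the exponential. We also do not claim that condition (6) is optimal. Finally, the proof of Theorem 3.6 uses duality, and it would be of interest to have level bounds in that setting comparable to those of Theorem 3.2.

## References

[BE95] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[BJA26] A. Bourdon, B. Jourdain and H. Andrès, *Linear independence properties of the signature components of time-augmented stochastic processes*, arXiv:2601.10545.

[CKP26] M. Ceylan, A. P. Kwossek and D. J. Prömel, *Universal approximation with signatures of non-geometric rough paths*, arXiv:2602.05898.

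[CP26] M. Ceylan and D. J. Prömel, *Global universality via discrete-time signatures*, arXiv:2603.09773.

[DET] J. Diehl, K. Ebrahimi-Fard and N. Tapia, *Generalized iterated-sums signatures*, arXiv:2012.04597.

[DET20] J. Diehl, K. Ebrahimi-Fard and N. Tapia, *Time-warping invariants of multidimensional time series*, Acta Appl. Math. 170 (2020).

[HW96] E. Hairer and G. Wanner, *Solving Ordinary Differential Equations II*, 2nd ed., Springer, 1996.

[KO19] F. J. Király and H. Oberhauser, *Kernels for sequentially ordered data*, J. Mach. Learn. Res. 20 (2019).

[Lip88] L. Lipshitz, *The diagonal of a D-finite power series is D-finite*, J. Algebra 113 (1988).

[LLN13] D. Levin, T. Lyons and H. Ni, *Learning from the past, predicting the statistics for the future, learning an evolving system*, arXiv:1309.0260.

[LLPS93] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, *Multilayer feedforward networks with a nonpolynomial activation function can approximate any function*, Neural Networks 6 (1993).

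[LP26] F. Lotter and R. Preiß, *Piecewise symmetric tensors*, arXiv:2607.04712.

[MOWSL24] N. Muca Cirone, A. Orvieto, B. Walker, C. Salvi and T. Lyons, *Theoretical foundations of deep selective state-space models*, NeurIPS 2024.

[TBO21] C. Toth, P. Bonnier and H. Oberhauser, *Seq2Tens: an efficient representation of sequences by low-rank tensor projections*, ICLR 2021.
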